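\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf Fair and Diverse Distance-based Data Summarization\\ at the Optimal Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to summarize a dataset is to select $k$ points whose smallest pairwise distance is as large as possible. A greedy algorithm comes within a factor $2$ of the optimum, and doing better is NP-hard. However, the greedy summary may omit whole demographic groups, and it has been open whether the factor $2$ survives when each of $p$ groups must receive an exact quota. Recent work achieves $2$ for two groups and $4$ for any constant number of groups. In this paper we give a deterministic $2$-approximation that meets all quotas exactly and runs in polynomial time for every fixed $p$. This ratio is optimal, and it extends to overlapping groups with lower and upper quotas. The algorithm has a step resembling the select-and-project step of fair determinantal sampling, and needs no balance assumption on the data. When $p$ is part of the input, we keep the factor $2$ while missing each quota by at most $2p-2$ points in polynomial time, or by at most two points in quasi-polynomial time. These two guarantees hold even against randomized summaries that are fair only in expectation.
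\end{abstract}

\section{Introduction}

Selecting a few representative items from a large collection is a basic step in search, recommendation and the construction of training sets. The selected items should be \emph{diverse}, so that none repeats another. When the items describe people, the selection should also be \emph{fair}, so that each group receives a prescribed number of places.

Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi~\cite{CKSDKV} combined these requirements for a determinantal measure of diversity. Their \emph{Sample and Project} algorithm draws a point from a group whose quota is unmet, projects the data away from that point, and repeats. A dimension count shows that it never gets stuck. Each projection removes at most one dimension from any group, and a \emph{balance} assumption on the data ensures that every group has enough dimensions to lose.

We study a problem that they do not consider. In \emph{fair max-min diversification}, introduced by Moumoulidou, McGregor and Meliou~\cite{MMM}, the data are $m$ points in a metric space, divided into $p$ groups. The diversity of a summary is its smallest pairwise distance. The number of groups is usually regarded as a constant~\cite{MMM,AMMM}, while the summary size $k$ may be large. Without quotas, the best polynomial-time approximation ratio is exactly $2$ unless $\mathrm{P}=\mathrm{NP}$~\cite{RRT}. With exact quotas, the ratio has been lowered from $3p-1$~\cite{MMM} to $p+1$~\cite{AMMM}, and recently to $4$ for constant $p$ and $2$ for $p=2$~\cite{AABMZ}. This leaves a basic question: do quotas on three or more groups force a worse ratio than no quotas at all?

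We show that for a fixed number of groups they do not. Our main result (Theorem~\ref{thm:main}) is a deterministic $2$-approximation with exact quotas that runs in time $O(m^pk^{p+1}\log m)$. It extends to overlapping groups and to lower and upper quotas (Corollary~\ref{cor:overlap}).

The dimension count has a metric counterpart. Let projecting away from a point mean deleting the open ball around it whose radius is half the optimal diversity. Then each projection deletes at most one point of an optimal summary. Two further observations make a balance assumption unnecessary. First, projecting away from \emph{all} the points that obstruct one optimal point still deletes only one optimal point. Second, a group that is obstructed can be \emph{merged} with the groups that obstruct it. Only $p-1$ nested merges are possible, so only $p-1$ optimal points have to be guessed at any one time, however large $k$ is.

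In Section~\ref{sec:price} we turn to an unbounded number of groups and to a stronger benchmark, the best randomized summary that is fair in expectation. Half of its diversity can always be attained by a single summary that misses each quota by at most one point. We find a summary that misses each quota by at most two points in quasi-polynomial time, and one that misses each by at most $2p-2$ in polynomial time (Theorem~\ref{thm:price}).

\subsection{Related Work}

The greedy $2$-approximation without quotas is the farthest-point rule of~\cite{Gon}, analyzed for this objective in~\cite{RRT}. That analysis already uses the fact that a ball of half the optimal radius contains at most one optimal point. Adaptive selection with orthogonal projections goes back to~\cite{DV}.

Besides their ratio of $p+1$, Addanki, McGregor, Meliou and Moumoulidou~\cite{AMMM} introduced a linear program with one constraint per ball. They rounded it to a $2$-approximation that is fair in expectation, and to a $6$-approximation that meets a $1-\eps$ fraction of every quota when all quotas are $\Omega(\eps^{-2}\log p)$. Lower and upper quotas were introduced in~\cite{WMLF}, and Adriaens and Tatti~\cite{AT} obtained the ratio $O(p/\sqrt{\log p})$ for $k\le p$.

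Three papers from 2026 are closest to ours. Ansari, Azizeddin, Bandari, Mahmoudkhan and Zarabi-Zadeh~\cite{AABMZ} obtain the ratios $4$ and $2$ mentioned above by local search. Mahabadi, Narayanan and Sivashankar~\cite{MNS} use local search to pursue a constant ratio with exact quotas in time $f(p)\,\mathrm{poly}(m)$, a stronger form of running time than ours. Mestre, Trinh and Wirth~\cite{MTW} give new roundings of the ball program, including an exactly fair $4$-approximation in time $2^{O(k)}m^{O(1)}$. They also show that no exactly fair rounding of that program has a ratio below $4$. To our knowledge, the ratio $2$ with exact quotas was not known for any $p\ge3$.

Several of our tools have earlier sources. Reserving a point while its obstructions are replaced one at a time is Haxell's alternating-tree argument~\cite{Hax}, brought to approximation algorithms in~\cite{AFS}. Obtaining quasi-polynomial time from logarithmically many layers follows Pol\'a\v{c}ek and Svensson~\cite{PS}. Our polynomial-time algorithm rescales the groups, a point of resemblance to the Scale-And-Sample heuristic of~\cite{CKSDKV}, and its potential is a form of Nash welfare (see~\cite{CKMPSW}). All proofs below are self-contained.

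\section{Our Model}\label{sec:model}

The dataset is a set $X$ of $m$ points with a metric $d$. We count looking up and comparing distances as unit-time operations.

\begin{definition}{\bf (Max-Min Diversity)}
The diversity of $S\subseteq X$ is $\dv(S):=\min\{d(u,v):u,v\in S,\ u\ne v\}$, with $\dv(S)=\infty$ if $|S|\le1$. We call $S$ \emph{$r$-separated} if $\dv(S)\ge r$.
\end{definition}

\subsection{Our Algorithmic Framework}\label{sec:framework}

The dataset is partitioned into parts $X_1,\dots,X_p$, and $g(v)\in[p]$ is the index of the part containing $v$. For $S\subseteq X$ and $J\subseteq[p]$ we write
\[
S_i:=S\cap X_i,\qquad S_J:=\bigcup_{i\in J}S_i,\qquad g(S):=\{g(v):v\in S\},\qquad \chi(S):=(|S_1|,\dots,|S_p|).
\]
The $i$-th unit vector is $e_i$. We are given integer quotas $k_1,\dots,k_p$ with sum $k\ge2$. Parts with quota zero can be deleted, so we assume $1\le k_i\le|X_i|$.

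\begin{definition}{\bf (Fair Max-Min Diversification)}
Let $\cB:=\{S\subseteq X:\chi(S)=(k_1,\dots,k_p)\}$ and $\OPT:=\max_{S\in\cB}\dv(S)$. An $\alpha$-approximation is a set $S\in\cB$ with $\dv(S)\ge\OPT/\alpha$.
\end{definition}

\noindent
The following bound is known~\cite{RRT,MMM}. We recall its proof in Section~\ref{proof:hard}.

\begin{lemma}\label{lem:hard}
For every fixed $p\ge1$ and $1\le\alpha<2$, finding an $\alpha$-approximation is NP-hard.
\end{lemma}

\noindent
Our algorithms take a radius $r>0$ as input, which is found by binary search. Suppose that an algorithm succeeds for every $r\le r_0$, where $r_0$ belongs to a known sorted list of $O(m^2)$ radii. With $O(\log m)$ runs we find an entry on which it succeeds and whose successor either fails or does not exist. That entry is at least $r_0$, whatever the algorithm does above $r_0$.

\section{Our Algorithm}

\subsection{Notions of Separation and Projection}

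Fix $r>0$. Let $N(v):=\{u\in X:d(u,v)<r\}$, so that $v\in N(v)$, and let $N(A):=\bigcup_{v\in A}N(v)$. The \emph{projection} of $Y\subseteq X$ away from $A\subseteq X$ is
\[
\Pi_A(Y):=Y\setminus N(A).
\]
Given a summary $S$, the points of $S\cap N(v)$ are the \emph{blockers} of $v$.

In linear algebra, projecting away from one vector costs at most one dimension, and projecting away from many parallel vectors costs no more than that. In the next lemma a $2r$-separated set plays the role of a basis. Its proof is in Section~\ref{proof:proj}.

\begin{lemma}[Projection Lemma]\label{lem:proj}
Let $O\subseteq X$ be $2r$-separated.
\begin{enumerate}
\item[(a)] For every $A\subseteq X$ we have $|\Pi_A(O)|\ge|O|-|A|$.
\item[(b)] If $o\in O$ and $\emptyset\ne A\subseteq N(o)$, then $\Pi_A(O)=O\setminus\{o\}$.
\end{enumerate}
\end{lemma}

\subsection{Our Guess and Project Algorithm}

It helps to begin with one part. Let $O$ be an optimal summary and let $r\le\OPT/2$. As long as $|S|<k$, Lemma~\ref{lem:proj}(a) shows that $\Pi_S(X)$ is nonempty, and any of its points can be added to $S$.

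With several parts this can fail, because points taken from one part may delete all of another. What remains true is that a part $i$ with unmet quota contains an optimal point $a$ with no blocker \emph{from part $i$}. We guess $a$ by trying all possibilities. We then set its blockers $B$ aside, project the data away from $B\cup\{a\}$, and merge part $i$ with the parts that meet $B$. By Lemma~\ref{lem:proj}(b), the merged part has lost one optimal point and at least one selected point, so it still has room to grow. We ask recursively for one more point in it.

We cannot control which original part gains this point, but every outcome is useful. If part $i$ gains it, we put $B$ back and are done. Otherwise the gain replaces a point of $B$, which we discard, and once $B$ is empty we insert $a$. Projecting away from both $a$ and $B$ is what keeps both options open.

In Algorithm~\ref{alg:main}, $J$ is the set of merged parts and $Y$ is the pool from which new points may be taken.

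\begin{algorithm}[ht]
\caption{Exactly fair summaries}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Guess-And-Project}{$r,(k_1,\dots,k_p)$}
\State $S\gets\emptyset$
\While{some $i$ has $|S_i|<k_i$}
\State $(S,i)\gets\textsc{Extend}(S,\{i\},X)$; if this call fails, \textbf{fail}
\EndWhile
\State \textbf{return} $S$
\EndProcedure
\Statex
\Procedure{Extend}{$S,J,Y$}
\For{each $a\in\Pi_{S_J}(Y_J)$}
\State $B\gets S\cap N(a)$ and $T\gets S\setminus B$
\While{$B\ne\emptyset$}
\State $(T,i)\gets\textsc{Extend}\bigl(T,\ J\cup g(B),\ \Pi_{B\cup\{a\}}(Y)\bigr)$\label{line:call}
\State if this call failed, abandon $a$ and go to the next iteration of the for loop
\State if $i\in J$, \textbf{return} $(T\cup B,\,i)$\label{line:back}
\State delete from $B$ one point of part $i$\label{line:drop}
\EndWhile
\State \textbf{return} $(T\cup\{a\},\,g(a))$\label{line:insert}
\EndFor
\State \textbf{fail}
\EndProcedure
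\end{algorithmic}
\end{algorithm}

\subsection{Provable Guarantees for Our Algorithm}

\begin{theorem}[Approximation Guarantee]\label{thm:main}
For every metric space, every $p\ge2$ and all quotas, a set $S\in\cB$ with $\dv(S)\ge\OPT/2$ can be found deterministically in time $O(m^pk^{p+1}\log m)$. Hence, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio for fair max-min diversification is exactly $2$ for every fixed $p$.
\end{theorem}

\noindent
The proof rests on two lemmas, proved in Sections~\ref{proof:sound} and~\ref{proof:complete}. The first says that a wrong guess never produces a wrong answer. The second says that some guess produces an answer.

\begin{lemma}[Soundness]\label{lem:sound}
Let $S$ be $r$-separated with $|S|<k$, and let $\emptyset\ne J\subseteq[p]$. If $\textsc{Extend}(S,J,Y)$ returns $(S',i)$, then $S'$ is $r$-separated and
\[
i\in J,\qquad S'\subseteq S\cup Y,\qquad \chi(S')=\chi(S)+e_i.
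\]
The call takes time $O((mk)^p)$. If no call in its recursion tree fails, it takes time $O(mk^p)$.
\end{lemma}

\begin{lemma}[Completeness]\label{lem:complete}
In the setting of Lemma~\ref{lem:sound}, suppose that some $2r$-separated set $O\subseteq Y$ satisfies
\[
|O_J|>|S_J|\qquad\text{and}\qquad|O_j|\ge|S_j|\ \text{ for all }j\notin J.
\]
Then $\textsc{Extend}(S,J,Y)$ does not fail.
\end{lemma}

\noindent
The hypothesis of Lemma~\ref{lem:complete} relates $S$ to $O$ only through their counts. A summary obtained from wrong guesses is therefore as good a starting point as one obtained from correct guesses. This is why a guess can be forgotten as soon as the call that made it returns.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O\in\cB$ be optimal and let $r\le\OPT/2$, so that $O$ is $2r$-separated. By Lemma~\ref{lem:sound}, \textsc{Guess-And-Project} keeps $S$ $r$-separated with $|S_j|\le k_j$ for all $j$, and each successful call increases $|S|$ by one. At every call $\textsc{Extend}(S,\{i\},X)$ we have $|O_i|=k_i>|S_i|$ and $|O_j|=k_j\ge|S_j|$ for $j\ne i$. So the call succeeds by Lemma~\ref{lem:complete}, and after $k$ calls $S\in\cB$.

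For arbitrary $r$, a run takes time $O(k(mk)^p)$, and any output is an $r$-separated member of $\cB$. Sort the halves of the pairwise distances in time $O(m^2\log m)$. This list contains $\OPT/2$, so the binary search of Section~\ref{sec:framework} returns a member of $\cB$ with diversity at least $\OPT/2$. Optimality of the ratio is Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Overlapping Groups and Flexible Quotas}

A person may belong to several protected groups, and a quota may be a range. Neither changes the ratio.

\begin{corollary}\label{cor:overlap}
Let $G_1,\dots,G_q\subseteq X$ be arbitrary sets. Call $S$ feasible if $|S|=k$ and $\ell_j\le|S\cap G_j|\le u_j$ for all $j$, where the bounds $\ell_j,u_j$ are given. In time $m^{O(2^q)}$ one can decide whether a feasible set exists and, if so, find one with at least half the largest feasible diversity. If the $G_j$ are disjoint, the time is $m^{O(q)}$.
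\end{corollary}

\begin{proof}
Partition $X$ by membership pattern in $G_1,\dots,G_q$. This gives $p\le2^q$ parts, or $p\le q+1$ parts in the disjoint case. Feasibility of $S$ depends only on $\chi(S)$, which has at most $(k+1)^p$ possible values. Run the algorithm of Theorem~\ref{thm:main} on every feasible value that respects the part sizes, and keep the best output.
\end{proof}

\section{Price of Fairness}\label{sec:price}

A randomized summary can meet the quotas on average while every one of its realizations is very unfair. In this section we ask what is lost when a single summary has to be fair. The benchmark is the ball program of~\cite{AMMM}. For $x\in\R^X$ and $A\subseteq X$, write $x(A):=\sum_{v\in A}x_v$.

\begin{definition}{\bf (Fractional Summary)}
A fractional summary at radius $r$ is a vector $x\in\R_{\ge0}^X$ with $x(X_i)=k_i$ for all $i$ and $x(N(v))\le1$ for all $v\in X$. Let $r^\star$ be the largest radius at which one exists.
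\end{definition}

\noindent
The balls $N(v)$ change only when $r$ passes a pairwise distance, so $r^\star$ is a pairwise distance. If a random $2r$-separated set meets the quotas in expectation, then its marginals form a fractional summary at radius $r$, by Lemma~\ref{lem:proj}(a). In particular, $r^\star\ge\OPT/2$.

\begin{definition}{\bf (Shortfall)}
A set $S$ has shortfall at most $t$ if $k_i-t\le|S_i|\le k_i$ for all $i$.
\end{definition}

\noindent
We measure the price of fairness by the shortfall needed to reach diversity $r^\star$. It can be positive, as the standard example of a graph with no independent transversal shows (see~\cite{ST}). Take three disjoint $4$-cycles with bipartitions $(L_j,R_j)$, $j=1,2,3$. Put adjacent points at distance $1$ and all other pairs at distance $2$. Write $L_1=\{a,a'\}$ and $R_1=\{b,b'\}$, and give quota one to each of the parts
\[
L_2\cup\{a\},\qquad R_2\cup\{a'\},\qquad L_3\cup\{b\},\qquad R_3\cup\{b'\}.
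\]
Then $x\equiv1/3$ is a fractional summary at radius $2$. A $2$-separated set that meets the first two parts must use $L_1$, and one that meets the last two must use $R_1$. So none meets all four. The next theorem shows that the price is never more than one point per group.

\begin{theorem}\label{thm:price}
Let $p$ be arbitrary. Given $r\le r^\star$, one can deterministically find an $r$-separated set with shortfall at most
\begin{enumerate}
\item[(a)] $1$, in time $O(mk^{p+1})$;
\item[(b)] $2$, in time $m\cdot k^{O(\log k)}$;
\item[(c)] $2p-2$, in time $m^{O(1)}$.
\end{enumerate}
In each case, sorting the distances and making $O(\log m)$ runs gives a set with the same shortfall bound and diversity at least $r^\star\ge\OPT/2$.
\end{theorem}

\noindent
None of the three algorithms solves the linear program. A fractional summary $x$ enters only the analysis, mainly through the following inequality. For every $w\in\R_{\ge0}^X$, symmetry of the metric gives
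\begin{equation}\label{eq:count}
\sum_{v\in X}x_v\,w(N(v))=\sum_{u\in X}w_u\,x(N(u))\le w(X).
\end{equation}

Part (a) uses Algorithm~\ref{alg:main} again, and part (b) uses a layered version of it. Part (c) uses Algorithm~\ref{alg:scale}, which gives the points of part $i$ the weight $1/y_i$, so that well-represented parts are cheap to evict.

\begin{algorithm}[ht]
\caption{Nearly fair summaries in polynomial time}\label{alg:scale}
\begin{algorithmic}[1]
\Procedure{Scale-And-Project}{$r,(k_1,\dots,k_p)$}
\State $S\gets\emptyset$ and $\lambda\gets k+1$ \Comment{throughout, $y_i$ denotes $|S_i|-k_i+\lambda$}
\Loop
\While{some $v\in X$ has $\sum_{u\in S\cap N(v)}1/y_{g(u)}<1/(y_{g(v)}+1)$}\label{line:test}
\State $S\gets\Pi_{\{v\}}(S)\cup\{v\}$
\EndWhile
\State if $\min_iy_i=1$, \textbf{return} $S$; otherwise $\lambda\gets\lambda-1$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

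We need two more lemmas, proved in Sections~\ref{proof:layers} and~\ref{proof:scale}.

\begin{lemma}\label{lem:layers}
Let $r\le r^\star$, and let $S$ be $r$-separated with $|S_i|\le\max\{k_i-2,0\}$ for all $i$. If $|S_{i_0}|<k_{i_0}-2$, then an $r$-separated set with count vector $\chi(S)+e_{i_0}$ can be found in time $m\cdot k^{O(\log k)}$.
\end{lemma}

\begin{lemma}\label{lem:scale}
For every $r>0$, Algorithm~\ref{alg:scale} keeps $S$ $r$-separated and all $y_i\ge1$. It stops after $O(pm^4\log m)$ updates of $S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Fix a fractional summary $x$ at radius $r$.

\medskip\noindent\textbf{Part (a).}
We claim that no call in the recursion tree of $\textsc{Extend}(S,J,Y)$ fails if
\begin{equation}\label{eq:slack}
x(Y_K)>|S_K|+|K\setminus J|\qquad\text{for all }K\text{ with }J\subseteq K\subseteq[p].
\end{equation}
Taking $K=J$ gives $x(\Pi_{S_J}(Y_J))\ge x(Y_J)-|S_J|>0$, so the for loop has a first candidate $a$. Consider a recursive call $\textsc{Extend}(T,J',Y')$ made for $a$. The proof of Lemma~\ref{lem:sound} shows that $J'=J\cup g(B)\supsetneq J$ and $\chi(T)+\chi(B)=\chi(S)$. Hence, for $K\supseteq J'$,
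\[
x(Y'_K)\ge x(Y_K)-|B|-1>|S_K|-|B|+|K\setminus J|-1\ge|T_K|+|K\setminus J'|.
\]
So the recursive call also satisfies~\eqref{eq:slack}, and the claim follows by downward induction on $|J|$.

Now run \textsc{Guess-And-Project} with quotas $k_i-1$. Every top-level call has $|J|=1$ and $x(X_K)\ge|S_K|+|K|$, so it satisfies~\eqref{eq:slack}. By Lemma~\ref{lem:sound}, each of the at most $k$ calls takes time $O(mk^p)$.

\medskip\noindent\textbf{Part (b).}
Start from $S=\emptyset$ and apply Lemma~\ref{lem:layers} at most $k$ times.

\medskip\noindent\textbf{Part (c).}
Algorithm~\ref{alg:scale} runs in polynomial time by Lemma~\ref{lem:scale}. Consider $S$, $\lambda$ and $y$ when it stops. Let $1=t_1<\dots<t_s$ be the distinct values among the integers $y_i$. Define
\[
\rho_1:=1,\qquad \rho_{l+1}:=\rho_l\,\frac{t_l+1}{t_{l+1}}.
\]
The sequence $\rho_l$ is positive and nonincreasing, and $\rho_lt_l=1+\rho_1+\dots+\rho_{l-1}$ is increasing. Put $\pi_i:=\rho_l$ when $y_i=t_l$, and let $P:=\sum_i\pi_i\ge1$. Then
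\begin{equation}\label{eq:prices}
y_j\le y_c\ \Longrightarrow\ \pi_j\ge\pi_c,
\qquad\qquad
y_j>y_c\ \Longrightarrow\ \pi_jy_j\ge\pi_c(y_c+1).
\end{equation}
Moreover, $\pi_iy_i\le1+P$ for every $i$, and $\pi_iy_i=1$ for at least one $i$. Therefore
\begin{equation}\label{eq:budget}
\sum_i\pi_iy_i\le p+(p-1)P\le(2p-1)P.
\end{equation}

Let $w_u:=\pi_{g(u)}$ for $u\in S$, and $w_u:=0$ otherwise. We claim that $w(N(v))\ge\pi_c$ for every $v\in X_c$. If $v$ has a blocker $u$ with $y_{g(u)}\le y_c$, this follows from the first implication in~\eqref{eq:prices}. Otherwise the second implication applies to every blocker. Since $v$ fails the test in line~\ref{line:test},
\[
w(N(v))\ge\pi_c(y_c+1)\sum_{u\in S\cap N(v)}\frac1{y_{g(u)}}\ge\pi_c.
\]
Now~\eqref{eq:count} gives $\sum_i\pi_ik_i\le\sum_i\pi_i|S_i|$, which is the same as $\lambda P\le\sum_i\pi_iy_i$. By~\eqref{eq:budget}, $\lambda\le2p-1$. Hence $|S_i|=k_i+y_i-\lambda\ge k_i-(2p-2)$ for all $i$. Finally, discard any points in excess of the quotas.

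\medskip
For the last assertion, use binary search over the pairwise distances. A run counts as failed if it exceeds the stated time or shortfall.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{proof:hard}
\begin{proof}
Given a graph $H$ and an integer $2\le t\le|V(H)|$, let $X_1=V(H)$ and $k_1=t$. Add $p-1$ singleton parts with quota one. Put adjacent vertices of $H$ at distance $1$ and all other pairs at distance $2$. This is a metric. We have $\OPT=2$ if $H$ has an independent set of size $t$, and $\OPT=1$ otherwise. An $\alpha$-approximation with $\alpha<2$ distinguishes the two cases.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{proof:proj}
\begin{proof}
Any two points of $N(v)$ are at distance less than $2r$, so $|N(v)\cap O|\le1$ for every $v\in X$. This gives (a). If $v\in N(o)$, then $o\in N(v)$, and so $N(v)\cap O=\{o\}$. This gives (b).
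\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}\label{proof:sound}
\begin{proof}
A candidate $a$ lies outside $N(S_J)$, so its blockers satisfy $g(B)\cap J=\emptyset$. Every recursive call therefore has a strictly larger set of merged parts, and there are no recursive calls when $J=[p]$. We use downward induction on $|J|$.

Fix $a$. We claim that whenever the condition of the while loop is tested,
\begin{equation}\label{eq:inv}
T\text{ is $r$-separated},\qquad T\subseteq\Pi_{B\cup\{a\}}(S\cup Y),\qquad \chi(T)+\chi(B)=\chi(S).
\end{equation}
Initially $T=S\setminus B$. This set avoids $N(a)$ by the definition of $B$, and it avoids $N(B)$ because $S$ is $r$-separated. So~\eqref{eq:inv} holds at the start.

Suppose that the call in line~\ref{line:call} succeeds. By induction, the new $T$ is $r$-separated and lies in the union of the old $T$ and $\Pi_{B\cup\{a\}}(Y)$. So the first two properties in~\eqref{eq:inv} persist, and now $\chi(T)+\chi(B)=\chi(S)+e_i$ with $i\in J\cup g(B)$.

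If $i\in J$, then $T\cup B$ is a disjoint union, and it is $r$-separated because $B\subseteq S$ and $T$ avoids $N(B)$. So line~\ref{line:back} returns a valid answer. If $i\notin J$, then $i\in g(B)$, so line~\ref{line:drop} can be executed, and it restores~\eqref{eq:inv}. When $B=\emptyset$, we have $\chi(T)=\chi(S)$ and $T\cap N(a)=\emptyset$, while $a\in Y_J$. So line~\ref{line:insert} also returns a valid answer.

For the running time, charge the computation of each pool to the call that receives it. Each call then does $O(mk)$ work of its own. It tries at most $m$ candidates and makes at most $k$ recursive calls for each. The recursion tree has depth at most $p-1$, so it has at most $2(mk)^{p-1}$ nodes. If no call fails, each call tries only one candidate, and the tree has at most $2k^{p-1}$ nodes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}\label{proof:complete}
\begin{proof}
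We use downward induction on $|J|$. Since $|O_J|>|S_J|$, Lemma~\ref{lem:proj}(a) gives a point
\[
o\in\Pi_{S_J}(O_J)\subseteq\Pi_{S_J}(Y_J).
\]
If the procedure returns before trying $a=o$, there is nothing to prove. Otherwise it suffices to show that no recursive call made for $a=o$ fails, because each pass through the while loop then either returns or shrinks $B$. When $J=[p]$ there are no such calls.

Consider one such call, $\textsc{Extend}(T,J',Y')$, where $B\ne\emptyset$, $J'=J\cup g(B)\supsetneq J$ and $Y'=\Pi_{B\cup\{o\}}(Y)$. Let $O':=O\setminus\{o\}$. Since $B\cup\{o\}\subseteq N(o)$, Lemma~\ref{lem:proj}(b) gives $O'\subseteq Y'$. Adding the hypotheses for $J$ and for each $j\in J'\setminus J$ gives $|O_{J'}|\ge|S_{J'}|+1$. By~\eqref{eq:inv} and $g(B)\subseteq J'$,
\[
|O'_{J'}|=|O_{J'}|-1\ge|S_{J'}|=|T_{J'}|+|B|>|T_{J'}|.
\]
For $j\notin J'$ we have $|O'_j|=|O_j|\ge|S_j|=|T_j|$. So the call satisfies the hypotheses of the lemma with $O'$ in place of $O$, and it succeeds by induction.
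\end{proof}

\subsection{Proof of Lemma~\ref{lem:layers}}\label{proof:layers}
\begin{proof}
We reserve many points at each level of the search, so that logarithmically many levels suffice.

\medskip\noindent\textbf{The state.}
Let $h:=\lfloor\log_2k\rfloor+1$. Besides $S$, we maintain sets $A_1,\dots,A_{3h}$ of reserved points, called \emph{layers}, all initially empty. Write $A_{\le t}:=A_1\cup\dots\cup A_t$ and $B(v):=S\cap N(v)$. The current state determines
\[
J_0:=\{i_0\},\qquad J_t:=J_{t-1}\cup\bigcup_{a\in A_t}g(B(a)).
\]
A blocker of $a\in A_t$ is \emph{new} if its part lies outside $J_{t-1}$, and we then say that $a$ \emph{owns} that part. For $s\in\Sigma:=\{1,4,\dots,3h-2\}$, the set of \emph{candidates} is
\[
C_s:=\Pi_{S_{J_s}\cup A_{\le s}}(X_{J_s}).
\]
The set $S$ will stay $r$-separated, with the same count vector until the final step. We also maintain the following invariants.
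\begin{enumerate}
\item[(I1)] The layers are disjoint, their union is $r$-separated, and no part has two owners.
\item[(I2)] For $s\in\Sigma$, every $a\in A_s$ has exactly one blocker, which is new. Either $g(a)=i_0$, or the owner of part $g(a)$ lies in an earlier layer or was added to $A_s$ before $a$.
\item[(I3)] For $s\in\Sigma$, every point of $A_{s+1}\cup A_{s+2}$ lies in $C_s$ and has at most one blocker that is not new.
\end{enumerate}

\noindent\textbf{The steps.}
For $s\in\Sigma$ and $v\in C_s$, consider four rules.
\begin{enumerate}
\item[(0)] If $B(v)=\emptyset$, perform the \emph{exchange} described below.
\item[(1)] If $|B(v)|=1$, add $v$ to $A_s$.
\item[(2)] If $v\notin N(A_{s+1})$ and $|B(v)\cap X_{J_{s+1}}|=0$, add $v$ to $A_{s+1}$.
\item[(3)] If $v\notin N(A_{s+1}\cup A_{s+2})$ and $|B(v)\cap X_{J_{s+2}}|=1$, add $v$ to $A_{s+2}$.
\end{enumerate}
Each step applies a rule with the smallest possible $s$ and, subject to that, the smallest rule number. After adding a point to a layer, we empty all later layers.

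Rules (1)--(3) preserve the invariants. The added point lies outside the ball of every reserved point that is kept. Its new blockers lie in parts that no kept point owns. This is immediate for rules (1) and (2). For rule (3), the single blocker in $X_{J_{s+2}}$ lies in $X_{J_{s+1}}$, since rule (2) does not apply. So that blocker is not new, and all the others lie outside $X_{J_{s+2}}$. The remaining assertions follow from $v\in C_s$.

\medskip\noindent\textbf{The exchange.}
Here ownership and the sets $J_t$ refer to the state before the exchange. Insert $v$ into $S$. If $g(v)=i_0$, output $S$ and stop. Otherwise let $a\in A_t$ be the owner of part $g(v)$, and delete from $S$ one blocker of $a$ in that part. If $t\in\Sigma$, repeat with $a$ in place of $v$. If $t\notin\Sigma$, empty all layers after $t$ and end the step.

The first owner visited lies in $A_{\le s}$. By (I2), each later one precedes the previous one, so the exchange ends. Every inserted point has no blocker at the time of its insertion. Indeed, an owner in a layer of $\Sigma$ has just lost its only blocker, and it is at distance at least $r$ from the points inserted before it, by (I1) and $v\in C_s$. So $S$ stays $r$-separated. Its count vector is unchanged, except that it increases by $e_{i_0}$ if we stop.

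Suppose that the exchange ends at a layer $t\notin\Sigma$. All inserted points lie outside $N(A_{\le t})$. All deleted points except the last lie outside $X_{J_t}$, so they blocked no point of $A_{\le t}$. The last one lies in a part of $J_t\setminus J_{t-1}$, so among $A_{\le t}$ it blocked only the owner of that part. Thus the only change to the first $t$ layers is that one point of $A_t$ loses one new blocker. The sets $J_0,\dots,J_{t-1}$ are unchanged, and the invariants persist.

\medskip\noindent\textbf{Some rule always applies.}
First observe the following.
\begin{enumerate}
\item[$(*)$] If rules (0) and (1) do not apply at $s$, then every point of $A_{s+1}\cup A_{s+2}$ has a new blocker.
\end{enumerate}
Indeed, such a point lies in $C_s$ and so has at least two blockers, and (I3) applies.

Suppose that no rule applies at any $s\in\Sigma$, and let $x$ be a fractional summary at radius $r$. By (I2) and $(*)$, every reserved point owns a part, so $|A_{\le s}|\le|J_s|-1$. Every part $i\in J_s$ either equals $i_0$ or meets $S$, so $|S_i|\le k_i-2$. Fix $s\in\Sigma$ and put $w:=\mathbf 1_{S_{J_s}}+2\cdot\mathbf 1_{A_{\le s}}$. Then
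\[
w(X)\le x(X_{J_s})-2|J_s|+2(|J_s|-1)=x(X_{J_s})-2.
\]
Every $v\in X_{J_s}\setminus C_s$ has $w(N(v))\ge1$.

Now let $v\in C_{s'}$ with $s'\in\Sigma$ and $s'<s$. If $v\in N(A_{s'+1}\cup A_{s'+2})$, then $w(N(v))\ge2$. Otherwise, since rules (2) and (3) do not apply, $v$ has at least two blockers in $X_{J_{s'+2}}\subseteq X_{J_s}$, and again $w(N(v))\ge2$. In particular $v\notin C_s$, so the candidate sets are pairwise disjoint. By~\eqref{eq:count},
\[
x(X_{J_s})-x(C_s)+\sum_{s'\in\Sigma,\ s'<s}x(C_{s'})\le x(X_{J_s})-2.
\]
Hence $x(C_s)\ge2+\sum_{s'<s}x(C_{s'})$ for every $s\in\Sigma$. By induction, $x(C_{3h-2})\ge2^h>k=x(X)$, a contradiction.

\medskip\noindent\textbf{Running time.}
Let $\beta_t$ be the total number of new blockers of the points of $A_t$. By (I1) these blockers are distinct, so $\beta_t\le k$. Whenever a point is added to $A_t$, every point of $A_t$ has a new blocker, by (I2) or $(*)$. So $|A_t|\le k$ at all times. Every step except the last increases the vector
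\[
\bigl(|A_1|,-\beta_1,\ |A_2|,-\beta_2,\ \dots,\ |A_{3h}|,-\beta_{3h}\bigr)
\]
in lexicographic order. There are therefore at most $(k+1)^{6h}$ steps, and each takes time $m\cdot k^{O(1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{proof:scale}
\begin{proof}
An update removes all blockers of the inserted point, so $S$ stays $r$-separated. Initially all $y_i\ge1$, and $\lambda$ is decreased only when all $y_i\ge2$.

Consider an update with $v\in X_c$. Put $z:=y_c+1\ge2$ and $b_j:=|S_j\cap N(v)|$. The test says that $\sum_jb_j/y_j<1/z$. So $b_j>0$ implies both $y_j\ge z+1$ and $b_j<y_j$. In particular $b_c=0$, and all $y_j$ remain at least $1$.

The update multiplies the potential $\Psi:=\prod_i(2y_i-1)$ by
\begin{align*}
\frac{2z-1}{2z-3}\prod_{j:\,b_j>0}\Bigl(1-\frac{b_j}{y_j}\cdot\frac{2y_j}{2y_j-1}\Bigr)
&\ge\frac{2z-1}{2z-3}\Bigl(1-\frac1z\cdot\frac{2z+2}{2z+1}\Bigr)\\
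&=1+\frac{2}{z(2z+1)(2z-3)}\ \ge\ 1+\frac1{2z^3}.
\end{align*}
Since $1\le y_i\le m+\lambda\le2m+1$, we have $1\le\Psi\le(4m+1)^p$. So there are $O(pm^3\log m)$ updates for each value of $\lambda$. The same bounds on $y_i$ show that $\lambda$ takes $O(m)$ values.
\end{proof}

\section{Conclusion and Future Work}

For any fixed number of groups, exact quotas do not change the approximability of max-min diversification: the optimal ratio is $2$, as it is without them. The proof has parallels with the projection step and the dimension count of fair determinantal sampling, and it merges groups where that method assumes balance. For arbitrarily many groups, the same ratio is attainable in quasi-polynomial time at a cost of two points per group.

Two questions are left open. The exponent of our exact algorithm grows with $p$, and we do not show that the ratio $2$ with exact quotas is attainable in time $f(p)\,\mathrm{poly}(m)$, let alone in time polynomial in $p$. We also do not know whether the ratio $2$ with constant shortfall can be reached in polynomial time.

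\begin{thebibliography}{99}
\small

\bibitem{AMMM}
R.~Addanki, A.~McGregor, A.~Meliou and Z.~Moumoulidou.
Improved approximation and scalability for fair max-min diversification.
In \emph{ICDT}, 2022. arXiv:2201.06678.

\bibitem{AT}
F.~Adriaens and N.~Tatti.
Fair diversity maximization with few representatives.
In \emph{KDD}, 2025. arXiv:2506.08110.

\bibitem{AABMZ}
M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan and H.~Zarabi-Zadeh.
Fair diversity maximization via local search.
arXiv:2610.04404, 2026.

\bibitem{AFS}
A.~Asadpour, U.~Feige and A.~Saberi.
Santa Claus meets hypergraph matchings.
\emph{ACM Transactions on Algorithms}, 8(3), 2012.

\bibitem{CKMPSW}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{CKSDKV}
L.~E. Celis, V.~Keswani, D.~Straszak, A.~Deshpande, T.~Kathuria and N.~K. Vishnoi.
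Fair and diverse DPP-based data summarization.
In \emph{ICML}, 2018. arXiv:1802.04023.

\bibitem{DV}
A.~Deshpande and S.~Vempala.
Adaptive sampling and fast low-rank matrix approximation.
In \emph{APPROX-RANDOM}, 2006.

\bibitem{Gon}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{Hax}
P.~E. Haxell.
A condition for matchability in hypergraphs.
\emph{Graphs and Combinatorics}, 11:245--248, 1995.

\bibitem{MNS}
S.~Mahabadi, S.~Narayanan and V.~Sivashankar.
Local search for fair max-min diversification.
arXiv:2609.36513, 2026.

\bibitem{MTW}
J.~Mestre, L.~K. Trinh and A.~Wirth.
Rounding the ball LP for fair max-min diversification.
arXiv:2609.34269, 2026.

\bibitem{MMM}
Z.~Moumoulidou, A.~McGregor and A.~Meliou.
Diverse data selection under fairness constraints.
In \emph{ICDT}, 2021. arXiv:2010.09141.

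\bibitem{PS}
L.~Pol\'a\v{c}ek and O.~Svensson.
Quasi-polynomial local search for restricted max-min fair allocation.
In \emph{ICALP}, 2012.

\bibitem{RRT}
S.~S. Ravi, D.~J. Rosenkrantz and G.~K. Tayi.
Heuristic and special case algorithms for dispersion problems.
\emph{Operations Research}, 42(2):299--310, 1994.

\bibitem{ST}
T.~Szab\'o and G.~Tardos.
Extremal problems for transversals in graphs with bounded degree.
\emph{Combinatorica}, 26(3):333--351, 2006.

\bibitem{WMLF}
Y.~Wang, M.~Mathioudakis, J.~Li and F.~Fabbri.
Max-min diversification with fairness constraints: exact and approximation algorithms.
arXiv:2301.02053, 2023.

\end{thebibliography}

\end{document}
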